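# Optimal routes for polling on a circle with non-uniform batch arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A single server attends to customers who arrive in Poisson batches at random locations on a circle. We ask whether any motion of the server is better than travelling round in one direction. If the location density is at most 4/3 times its average, or varies by at most a factor two, then cyclic polling minimises the mean workload and mean waiting time, at every load below one, among routes that are fixed in advance. The constant 4/3 is sharp. For uniform arrivals on an arc, going round is optimal if the arc covers at least three quarters of the circle, and sweeping back and forth is optimal otherwise. For uniform arrivals on a tree, every depth-first tour is optimal in the same sense. These routes remain asymptotically optimal, in heavy traffic and for long travel times, against policies that observe all customers present. We assume finite second moments and a stationary regime. Statements on waiting times concern non-preemptive policies that do not know service times in advance.

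## 1 Introduction

In a continuous polling system, customers appear at random positions along a track and wait there for a travelling server. The model goes back to Fuhrmann and Cooper (1985), Coffman and Gilbert (1986) and Kroese and Schmidt (1992). Most of its theory takes the motion of the server as given and computes the resulting delay. This paper is about choosing the motion.

The question arises in order picking. Engels et al. (2025) model a milkrun warehouse as a circle with batch arrivals, where the location density $\pi$ represents the storage policy. They find that storage has little effect on performance, and their Lemma 3 shows that the mean waiting time of an item does not depend on $\pi$ at all. Their picker, however, walks the full loop wherever the demand lies. The insensitivity could thus be a property of the warehouse or a shortcoming of the route. To decide which, one must know the best that any route can achieve.

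Several particular motions have been evaluated. Coffman and Hofri (1982) study a server that scans a line, and Kroese and Schmidt (1994) study servers on circles and graphs. Coffman and Gilbert (1987) compare polling with the greedy server, which heads for the nearest customer. The greedy server is better in light traffic (Kroese and Schmidt, 1996), and Rolla and Sidoravicius (2017) prove its stability for uniform arrivals on the circle.

Less is known about optimality. For finitely many queues, exhaustive service minimises the workload on a given route (Levy et al., 1990), and Liu et al. (1992) identify optimal policies for symmetric systems. For asymmetric systems there are square-root rules and lower bounds based on visit frequencies (Boxma et al., 1991; Bertsimas and Xu, 1993). In the plane, the problem is known as the dynamic travelling repairman problem, for which Bertsimas and van Ryzin (1991, 1993) determine the heavy-traffic optimum up to a constant factor. Patrolling on networks has been studied under worst-case criteria and without queueing (Pasqualetti et al., 2011; Alpern et al., 2020). To our knowledge, the optimal route was not known for non-uniform arrivals on a circle, or even for uniform arrivals on a line.

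We make three contributions.

1. We identify the exactly optimal fixed route, at every load, for densities on the circle that are bounded by $4/3$ or vary by at most a factor two, for uniform arrivals on any arc, and for uniform arrivals on any tree. The case of a line is the scanning, or elevator, policy.
2. In these cases, we show that full state information improves the mean delay by only a vanishing fraction, in heavy traffic or when travel times are long.
3. We show where cyclic polling stops being optimal. The constant $4/3$ cannot be increased. Moreover, turning back pays in heavy traffic whenever the share of the demand on some arc exceeds its share of the length by more than $1/3$.

Visit frequencies alone do not give such results. They lead to the constant $\frac12(\int\sqrt\pi)^2$, which misses the cyclic value $1/2$ for every non-uniform $\pi$ and misses the scanning value $2/3$ on a line. What is lost is the cost of turning. We capture it by recording the order in which a route passes three random points. The starting point is a symmetrisation that Engels et al. (2025) apply to the cyclic route.

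Section 2 describes the model and Section 3 states the main theorem. Section 4 proves two inequalities for deterministic routes, which are applied to static policies in Section 5 and to dynamic policies in Section 6. Section 7 treats limiting behaviour, and Section 8 concludes. Appendix A contains a concentration estimate.

## 2 Model description

Let $G$ be a circle of circumference 1, or a finite tree whose edges are line segments of total length 1. We write $d(x,y)$ for the distance in $G$ and $|J|$ for the length of a set $J$. The circle counts as one edge.

Independent and identically distributed batches arrive according to a Poisson process with rate $\lambda$. Given the batch size $K$, each customer in the batch has a location with density $\pi$. Locations within a batch may be dependent. Service times are independent copies of $B$, independent of the batch sizes and locations. We assume that
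$$\mathbb E[K^2]<\infty,\qquad \mathbb E[B^2]<\infty,\qquad \rho:=\lambda\mathbb E[K]\mathbb E[B]\in(0,1).$$
Let $Q$ be the total work in a batch, let $\beta=\mathbb E[Q^2]/\mathbb E[Q]^2$, and write $\pi(J)=\int_J\pi$.

At each moment the server is serving a customer at that customer's location, standing idle, or travelling at speed $1/\alpha$. It changes activity or direction finitely often in bounded time. A *policy* is any rule for these decisions that is adapted to a filtration $(\mathcal F_t)$, where the arrivals after $t$ are independent of $\mathcal F_t$. A policy may observe all customers present, turn anywhere, skip customers and interrupt services.

Let $V(t)$ be the workload, and let $I(t)$ be the indicator that the server is not serving. Throughout, policies are considered in steady state: $(V(t),I(t))$ is stationary and $\mathbb E[V]<\infty$.

Put $\ell(t)=\int_0^tI(u)\,du$. The *route* $\gamma(s)$ is the position of the server when $\ell(t)=s$, that is, its trajectory with the service periods cut out. A policy is *static* if $\gamma$ is $\mathcal F_0$-measurable and, for some constant $D$, every stretch $\gamma([s,s+D])$ contains the support of $\pi$. This is what we mean by a route fixed in advance, and it includes every periodic route that covers the support. The service decisions of a static policy may still depend on the state. Service is *exhaustive* if the server completely serves each customer it meets.

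We measure a policy by its *travel constant*
$$\tau=\frac{\mathbb E[VI]}{\rho\alpha}.$$
The reason is the work decomposition of Boxma and Groenendijk (1987), whose mean-value form we recall.

**Lemma 1.** *Every policy satisfies $\mathbb E[I]=1-\rho$ and*
$$\mathbb E[V]=\frac{\lambda\mathbb E[Q^2]}{2(1-\rho)}+\frac{\rho\alpha\tau}{1-\rho}.\tag{1}$$

*Proof.* If $f'$ is bounded and continuous, the increments of the stationary process $f(V(t))$ are integrable and hence have mean zero. Thus
$$\lambda\mathbb E[f(V+Q)-f(V)]=\mathbb E[f'(V)(1-I)],$$
with $Q$ independent of $V$. Taking $f(v)=v$ gives the first claim. For $f'(v)=\min(v,a)$, rewrite the identity as
$$(1-\rho)\mathbb E[f'(V)]=\lambda\mathbb E[f(V+Q)-f(V)-Qf'(V)]+\mathbb E[f'(V)I].$$
The first integrand on the right lies in $[0,Q^2/2]$ and tends to $Q^2/2$ as $a\to\infty$. The other terms converge monotonically. ∎

Suppose that the policy is non-preemptive and does not know a service time before that service starts. Then the waiting time $W$ of a customer satisfies $\mathbb E[V]=\rho\mathbb E[W]+\rho\mathbb E[B^2]/(2\mathbb E[B])$ (Brumelle, 1971). Hence
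$$\mathbb E[W]=W_0+\frac{\alpha\tau}{1-\rho},\qquad W_0:=\frac1{2(1-\rho)}\left(\rho\frac{\mathbb E[B^2]}{\mathbb E[B]}+\frac{\mathbb E[B]\,\mathbb E[K(K-1)]}{\mathbb E[K]}\right).\tag{2}$$
All statements about $\mathbb E[W]$ refer to such policies. Statements about $\tau$ and $\mathbb E[V]$ do not need this restriction.

## 3 Optimal routes

From here on, $X,Y,Z$ are independent points with density $\pi$, independent of the system. We consider three cases, each with its own constant $c$.

- **(a)** $G$ is the circle, $\pi\le\kappa<\infty$, and $c=\min\{\frac12,\frac2{3\kappa}\}$.
- **(b)** $G$ is the circle, $\sup\pi\le2\inf\pi$, and $c=\frac12$.
- **(c)** $G$ is a tree, $\pi\equiv1$, and $c=1-\delta$, where $\delta=\mathbb E[d(X,Y)]$.

A *depth-first tour* of a tree repeats a closed walk that traverses each edge once in each direction. Define
$$N=\frac{\lambda\alpha}{1-\rho},\qquad N^*=1+N+\frac1{1-\rho}.$$
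On the circle, $N$ is the mean number of batches that arrive per cycle of the cyclic server.

**Theorem 2.** *In each of the cases (a), (b) and (c), the following hold for all $\alpha>0$ and $\rho\in(0,1)$.*

*(i) Every static policy has $\tau\ge c$.*

*(ii) Every policy has*
$$\tau\ge c-C\,\frac{(\log N^*)^2}{\sqrt N},$$
*where $C$ depends only on $\beta$ and the number of edges of $G$.*

*(iii) Under exhaustive service, the cyclic route on the circle has $\tau=1/2$, and in case (c) every depth-first tour has $\tau=1-\delta$.*

The new content lies in (i) and (ii). The value $1/2$ in (iii) is Lemma 3 of Engels et al. (2025), and the value for a line is classical (Coffman and Hofri, 1982; Coffman and Gilbert, 1987).

**Corollary 1.** *At every load $\rho\in(0,1)$, the following routes with exhaustive service minimise $\mathbb E[V]$ and $\mathbb E[W]$ among static policies.*

| Arrival locations | Optimal route | Minimal $\tau$ |
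|---|---|---|
| Circle, $\pi\le4/3$ or $\sup\pi\le2\inf\pi$ | cyclic | $1/2$ |
| Circle, uniform on an arc of length $a\ge3/4$ | cyclic | $1/2$ |
| Circle, uniform on an arc of length $a\le3/4$ | back and forth over the arc | $2a/3$ |
| Tree, uniform | any depth-first tour | $1-\delta$ |

*Proof.* The first and last rows follow from (i) and (iii). A segment of length 1 is a tree with $\delta=1/3$, so sweeping an arc of length $a$ gives $\tau=2a/3$. Case (a) with $\kappa=1/a$ gives the matching lower bound $\min\{1/2,2a/3\}$. ∎

**Remark 1.** The arc shows that the constant in case (a) is best possible for every $\kappa\ge1$. In particular, cyclic polling is optimal for all densities bounded by $\kappa$ if and only if $\kappa\le4/3$.

In all remaining proofs we choose the time unit so that $\alpha=1$.

## 4 Two inequalities for routes

In this section $\gamma$ is a deterministic route that visits every point of the support of $\pi$ at arbitrarily late instants. Let $v_x(s)=\min\{s'\ge s:\gamma(s')=x\}$, and define
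$$b_1(s)=\mathbb E[v_X(s)-s],\qquad b_2(s)=\mathbb E[b_1(v_X(s))]=\mathbb E[v_Y(v_X(s))-v_X(s)].$$
These are the mean lengths of the first and second step when one follows the route to $X$ and then on to $Y$. The first step can be short for some $s$, but not on average. The second step is never short.

**Proposition 3.** *In each of the cases (a), (b) and (c), every such route satisfies*
$$b_2(s)\ge c\quad\text{for all }s.\tag{3}$$
*If the route has period $L$, then also*
$$\int_0^Lb_1(s)\,ds\ge cL.\tag{4}$$

We prove (3) in Section 4.2 and (4) in Section 4.3. In case (a) we write $\theta=\min\{3/4,1/\kappa\}$, so that $\theta\pi\le1$ and $2c=4\theta/3$.

### 4.1 The word of three points

There are only countably many vertices, turning points and idling points. Take three distinct points of the support outside this set, so that every visit to one of them is a crossing. Listing the visits in order gives a word in three letters. A *block* is a maximal run of equal letters. We use three facts, valid for any naming $x,y,z$ of the points.

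- **(W1)** The factor $xyx$ never occurs. Equivalently, a block of length one has two different neighbours.
- **(W2)** A factor $xyzx$ can occur only on the circle, and the corresponding part of the route covers the whole circle.
- **(W3)** On a tree, if $x$ does not separate $y$ from $z$, then every $x$-block between two other blocks has even length.

On the circle, the three points bound three arcs. After the factor $xy$, the route is in the arc between $y$ and $z$, which gives (W1) and (W2). On a tree, a walk that starts and ends on the same side of a point crosses it an even number of times, which gives all three facts.

### 4.2 The second step

Fix $s$. For two points $x,y$, of which $x$ is visited first after $s$, define their *loop*
$$\Lambda(x,y)=\Lambda(y,x)=[v_x(s),\,v_x(v_y(s))].$$
The second steps for the two orderings of the pair are $v_y(s)-v_x(s)$ and $v_x(v_y(s))-v_y(s)$. They add up to the length of the loop, so
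$$2b_2(s)=\mathbb E|\Lambda(X,Y)|.\tag{5}$$
For three points, let $k_z$ be the number of visits to $z$ during $\Lambda(x,y)$, and define $k_x$ and $k_y$ likewise.

**Lemma 4.** *At least two of $k_x,k_y,k_z$ are positive, and*
$$k_x+k_y+k_z\ge4,$$
*with one exception: $G$ is the circle, $k_x=k_y=k_z=1$, and each of the three loops covers the circle. If $G$ is a tree and none of the points separates the other two, the sum is at least 6.*

*Proof.* Name the points $x,y,z$ in order of first visit after $s$. We exhibit three different blocks that are counted in full.

- The second block is a $y$-block, and lies in $\Lambda(x,z)$.
- The third block is either an $x$-block, which lies in $\Lambda(y,z)$, or a $z$-block, which lies in $\Lambda(x,y)$.
- The block following the first $z$-block is either an $x$-block, which lies in $\Lambda(y,z)$, or a $y$-block, which lies in $\Lambda(x,z)$.

The first two have different letters. If one of the three has length at least two, the sum is at least 4. Otherwise (W1) forces the word to begin with $x\cdots x\,y\,z\,x\,y$, which by (W2) is the stated exception. The last claim follows from (W3). ∎

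*Proof of (3).* The length of a loop is at least the distance travelled in it, which is $\int_Gk_z\,dz$.

**Case (a).** Let $p$ be the probability that $\Lambda(X,Y)$ covers the circle. By symmetry and Lemma 4, $3\mathbb E[k_Z]\ge4-p$. Split $dz$ into $\theta\pi(z)\,dz$ and a non-negative remainder of mass $1-\theta$. A covering loop passes through all of that remainder, so
$$2b_2(s)\ge\theta\,\frac{4-p}3+(1-\theta)p=\frac{4\theta}3+p\Big(1-\frac{4\theta}3\Big)\ge2c.$$

**Case (b).** Let $w=1/\pi$. If one of the three counts is zero, the other two are positive and add up to at least 4. Since $\sup w\le2\inf w$, in all cases
$$k_xw(x)+k_yw(y)+k_zw(z)\ge w(x)+w(y)+w(z).$$
Hence $2b_2(s)\ge\mathbb E[k_Zw(Z)]\ge\mathbb E[w(Z)]=1$.

**Case (c).** One of $X,Y,Z$ separates the other two with probability $3\delta$. Therefore
$$2b_2(s)\ge\mathbb E[k_Z]\ge\tfrac13\big(4\cdot3\delta+6(1-3\delta)\big)=2(1-\delta).\qquad∎$$

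### 4.3 The first step

*Proof of (4).* View one period as a circle of length $L$. The visits to $X$ cut it into *gaps* $g$, and
$$2\int_0^Lb_1(s)\,ds=\mathbb E\sum_g|g|^2.$$
We must show that the right-hand side is at least $2cL$.

Let $k_y(g)$ be the number of visits to $y$ during $g$. For a weight function $w\ge0$, put
$$m_w(g)=\int_Gk_y(g)w(y)\pi(y)\,dy.$$
For $w\equiv1$ we write $m(g)$. This is the $\pi$-mass traversed during $g$, and $m_0$ denotes its total over a period.

The word of $X,Y,Z$ over one period is cyclic. Let $n_i$ be its block lengths, $w_i$ the weight of the letter of block $i$, and $n=\sum_in_i$. Note that $\mathbb E[n]=3m_0$. The square $m_w(g)^2$ is the mean of $k_Y(g)k_Z(g)w(Y)w(Z)$ over $Y,Z$. Any two adjacent blocks lie in a single gap of the third letter. Summing over the three choices of that letter gives
$$3\,\mathbb E\sum_gm_w(g)^2\ge\mathbb E\sum_iw_iw_{i+1}n_in_{i+1}.\tag{6}$$

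Next, follow the route from a fixed instant, forwards or backwards. The probability of meeting $X$ before mass $u$ has been traversed is at most $u$. The gap containing that instant therefore has mean mass at least $\frac12+\frac12$. For any absolutely continuous measure $r$ on the period, with total mass $r_0$, it follows that
$$\mathbb E\sum_gm(g)r(g)\ge r_0.\tag{7}$$

**Case (a).** Call a gap *full* if it covers the circle, and let $p$ now be the expected number of full gaps of $X$. Let $e=\sum_i(n_i-1)$ be the number of adjacent pairs of equal letters. From $n_in_{i+1}\ge n_i+n_{i+1}-1$ we obtain $\sum_in_in_{i+1}\ge n+e$.

The three letters have $n$ gaps in total. If a gap of $x$, endpoints included, contains no adjacent equal letters, then it reads $xyzx$ or $xzyx$ by (W1), and is full by (W2). Each adjacent pair lies in one gap of each letter. Hence at most $3e$ gaps are not full, so that $\mathbb E[e]\ge m_0-p$. By (6),
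$$\mathbb E\sum_gm(g)^2\ge\frac{4m_0-p}3.$$

Define the non-negative measure $r$ by $|g|=\theta m(g)+r(g)$, so that $L=\theta m_0+r_0$. A full gap has $r(g)\ge1-\theta$, and consequently $r_0\ge(1-\theta)p$. Expanding the square and using (7),
$$\begin{aligned}\mathbb E\sum_g|g|^2&\ge\theta^2\,\frac{4m_0-p}3+2\theta r_0+(1-\theta)^2p\\&=\frac{4\theta}3L+\frac{2\theta}3r_0+\Big((1-\theta)^2-\frac{\theta^2}3\Big)p\\&\ge\frac{4\theta}3L+\Big(1-\frac{4\theta}3\Big)p\ \ge\ 2cL.\end{aligned}$$

**Case (b).** Take $w=1/\pi$. Then $m_w(g)$ is the distance travelled in $g$, and $|g|=m_w(g)+r(g)$, where $r$ is idle time. Since $n_in_{i+1}\ge(n_i-\frac12)+(n_{i+1}-\frac12)$,
$$\sum_iw_iw_{i+1}n_in_{i+1}\ge\sum_i(n_i-\tfrac12)w_i(w_{i-1}+w_{i+1})\ge\frac12\sum_in_iw_i\bar w_i,$$
where $\bar w_i$ is the total weight of the two letters other than that of block $i$. For the last step, if $n_i=1$ then $w_{i-1}+w_{i+1}=\bar w_i$ by (W1). If $n_i\ge2$, then $n_i-\frac12\ge\frac34n_i$ and $w_{i-1}+w_{i+1}\ge\frac23\bar w_i$.

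As $\mathbb E[w(X)]=1$, the right-hand side has mean $3(L-r_0)$. Using (6), (7) and $2\inf w\ge\sup w\ge1$, we get
$$\mathbb E\sum_g|g|^2\ge L-r_0+2r_0\inf w\ge L.$$

**Case (c).** Here $|g|=m(g)+r(g)$, with $r$ again idle time. By (7), it suffices to prove $\mathbb E\sum_gm(g)^2\ge2(1-\delta)m_0$. Let $k(x)$ be the number of visits to $x$ per period.

We have $n_in_{i+1}\ge n_i+n_{i+1}$ unless one of the two lengths is 1, in which case the deficit is 1. Hence $\sum_in_in_{i+1}\ge2n-2j$, where $j$ is the number of blocks of length one. By (W3), $j=0$ unless some point, say $z$, separates the other two. In that case each block of length one is a $z$-block between an $x$-block and a $y$-block. Since $x$-blocks and $y$-blocks have two neighbours and length at least two, $j\le\min\{k(x),k(y)\}$. Thus (6) gives
$$\mathbb E\sum_gm(g)^2\ge2m_0-2\,\mathbb E\big[\min\{k(X),k(Y)\}\,d(X,Y)\big].$$

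For $J\subseteq G$, put $\Phi(J)=\int_J\int_Jd(x,y)\,dx\,dy$. By the triangle inequality, $\Phi(J)\le2|J|\int_Jd(z,y)\,dy$ for every $z$. So if $|J|>0$,
$$\delta\ge\Phi(J)+2\int_{G\setminus J}\int_Jd(z,y)\,dy\,dz\ge\frac{\Phi(J)}{|J|}.$$
The proof is finished by applying this to the level sets of $k$:
$$\mathbb E\big[\min\{k(X),k(Y)\}\,d(X,Y)\big]=\sum_{i\ge1}\Phi(\{k\ge i\})\le\delta\sum_{i\ge1}|\{k\ge i\}|=\delta m_0.\qquad∎$$

## 5 Static policies

### 5.1 Exhaustive service on a periodic route

Consider a route of period $L$ that covers the support of $\pi$. The *phase* of the server is its route parameter modulo $L$. Let $\upsilon$ be the uniform law on the phases, and let $P$ be the Markov kernel that sends $s$ to $v_X(s)$.

**Proposition 5.** *Under exhaustive service the system has a steady state with $\mathbb E[V]<\infty$. Its phase has law $q=(1-\rho)\upsilon+\rho\,qP$, and*
$$\tau=\int b_1\,dq=(1-\rho)\int b_1\,d\upsilon+\rho\int b_2\,dq.\tag{8}$$

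*Proof.* Start empty, and let $t_j$ be the end of the $j$-th period. The work served never exceeds the work that has arrived, so Wald's identity gives $\mathbb E[t_j]\le jL/(1-\rho)$. Since $V(t_j)\le t_{j+1}-t_j$, the Cesàro means of $\mathbb E[V(t_j)]$ are bounded. Also,
$$\mathbb P(V(t_{j+1})=0)\ge\mathbb E\big[e^{-\lambda(V(t_j)+L)}\big].$$
Periods that start empty therefore occur with positive frequency. They are regeneration points, with finite mean spacing by Wald's identity, so a stationary version exists.

A customer who arrives at phase $s$ and location $x$ is present during $v_x(s)-s$ units of non-service time. As Poisson arrivals see time averages, $\mathbb E[VI]=\rho\int b_1\,dq\le\rho L$. The proof of Lemma 1 then gives $\mathbb E[V]<\infty$.

During the fraction $1-\rho$ of time without service, the phase advances at unit speed and is uniform. During the remaining fraction, it is the phase at which some customer is served, and this has law $qP$. This gives the equation for $q$, and (8) follows from $Pb_1=b_2$. ∎

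*Proof of Theorem 2(iii).* On the cyclic route all gaps and loops have length 1, so both integrals on the right of (8) equal $1/2$.

On a tree, let $X$ split $G$ into parts of lengths $\mu$ and $1-\mu$, so that $\delta=\mathbb E[2\mu(1-\mu)]$. A depth-first tour has period 2 and gaps $2\mu$ and $2(1-\mu)$. Hence $\int b_1\,d\upsilon=\mathbb E[\mu^2+(1-\mu)^2]=1-\delta$.

The cyclic word of three points is $xzyyzx$ if $z$ separates $x$ from $y$, and it is $xxyyzz$, up to naming, if no point separates the others. From every starting position, $k_x+k_y+k_z$ equals 4 and 6, respectively. By (5), $b_2\equiv1-\delta$. ∎

Equation (8) and Proposition 3 already give $\tau\ge c$ for periodic routes with exhaustive service. For other policies we need a substitute for (8) that holds on each sample path.

### 5.2 A pathwise inequality

Take any policy, fix a horizon $H$, and put $\sigma=\ell(H)$. Let $\gamma$ be a route that agrees with the server's route on $[0,\sigma]$ and satisfies
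$$v_x(s)\le s+D\quad\text{for all }s\ge\sigma\text{ and all }x\text{ in the support of }\pi.\tag{9}$$
Put $b(t)=b_1(\ell(t))$ and $h(t)=\ell(t)+b(t)$. The function $s+b_1(s)=\mathbb E[v_X(s)]$ is non-decreasing. It is also continuous, because $v_x$ is constant near $s$ unless $x=\gamma(s)$. Thus $h$ is continuous and non-decreasing.

For a measure $\xi$ on $G\times(0,H]$, carried by the support of $\pi$, define
$$A_\xi(t)=\xi\{(x,u):u\le t,\ \text{the server is not at }x\text{ at any time in }[u,t]\}.$$
Let $R(t)$ be the work that arrives in $(0,t]$. We use three choices of $\xi$.

- For $\xi=\pi(x)\,dx\,du$, we write $A(t)$. This is the mean time since the last visit to a random location, truncated at $t$.
- For the measure that puts each arriving customer's service time at its location and arrival time, we write $U(t)$. This work is untouched, so $U(t)\le V(t)$.
- For $\xi=\pi(x)\,dx\,dR(u)$, we write $\bar U(t)$.

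With $s=\ell(u)$, define the non-negative quantities
$$\Delta_1(x,u)=v_x(s)-s,\qquad\Delta_2(x,u)=v_x(s)+b_1(v_x(s))-s-b_1(s).$$
Their $\pi$-averages over $x$ are $b(u)$ and $b_2(\ell(u))\ge c$.

The point $(x,u)$ counts in $A_\xi(t)$ exactly when $t\ge u$ and $\ell(t)<v_x(s)$. Meanwhile $\ell$ and $h$ increase by $\Delta_1$ and $\Delta_2$, unless the point still counts at time $H$. In that case, (9) shows that at most $D$ and $2D$, respectively, are cut off. By Fubini's theorem,
$$\int\Delta_1\,d\xi-DA_\xi(H)\le\int A_\xi\,d\ell\le\int\Delta_1\,d\xi,\tag{10}$$
$$\int A_\xi\,dh\ge\int\Delta_2\,d\xi-2DA_\xi(H).\tag{11}$$
Here and below, time integrals run over $(0,H]$.

**Lemma 6.** *There is a constant $C_D$, depending only on $D$, such that on every sample path*
$$\int V\,d\ell\ge\int U\,dh+\int b\,dR-\int b\,dt+c\sigma-DV(H)-C_D(1+\sqrt\sigma).\tag{12}$$

*Proof.* We have $d\ell=dh-db$ and $dV=dR-dt+d\ell$. Integrating by parts, and using $V\ge U$ and $0\le b(H)\le D$,
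$$\int V\,d\ell\ge\int U\,dh+\int b\,dR-\int b\,dt+\int b\,d\ell-DV(H).$$
It remains to bound $F:=\int b\,d\ell=\int_0^\sigma b_1(s)\,ds$. We may assume $F\le c\sigma\le\sigma$.

Form a periodic route by following $\gamma$ up to $\sigma+D$ and then returning to $\gamma(0)$ along a shortest path. By (9), this leaves $b_1$ unchanged on $[0,\sigma]$. The rest of the period has length at most $D+1$, and there $b_1\le D+1+b_1(0)$. So (4) yields
$$F\ge c\sigma-(D+1)\big(D+1+b_1(0)\big).$$
From $b_1(s)\ge b_1(0)-s$ we get $F\ge\frac12\min\{b_1(0),\sigma\}^2$. As also $b_1(0)\le\sigma+D$, it follows that $b_1(0)\le\sqrt{2\sigma}+D$. ∎

*Proof of Theorem 2(i).* Use the server's own route as $\gamma$. It is $\mathcal F_0$-measurable, so $b$, $\Delta_1$ and $\Delta_2$ are bounded and predictable. In expectations of their integrals, the arriving work may therefore be replaced by its intensity $\rho\,\pi(x)\,dx\,du$.

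Let $\Gamma=\mathbb E\int b\,dt$. By stationarity, $\mathbb E\int V\,d\ell=\rho\tau H$ and $\mathbb E[\sigma]=(1-\rho)H$, while $\mathbb E[U(H)]\le\mathbb E[V]<\infty$. As $H\to\infty$, (11) and (12) give
$$\rho\tau H\ge\rho cH-(1-\rho)\Gamma+c(1-\rho)H-o(H).$$
From $V\ge U$ and (10) we also have
$$\rho\tau H\ge\rho\Gamma-o(H).$$
Adding these inequalities with weights $\rho$ and $1-\rho$ eliminates $\Gamma$ and gives $\tau\ge c$. ∎

## 6 Dynamic policies

When the route reacts to arrivals, the integrands above are no longer predictable. We replace the use of expectations by an estimate that holds for all routes simultaneously. It is proved in Appendix A. Below, $C$ denotes constants that depend only on $\beta$ and the number of edges.

**Lemma 7.** *Let $M=\lambda H\ge4$. There is an event $\Omega$ of probability at least $1-1/M$ on which, for every motion of the server and all $t\le H$,*
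$$\min\{U(t),\bar U(t)\}\ge\rho A(t)-C\,\frac\rho\lambda\,(\log M)^2\Big(1+\sqrt{\lambda A(t)}\Big).$$

*Proof of Theorem 2(ii).* Choose
$$M=(N^*)^2,\qquad H=\frac M\lambda,\qquad\eta=C_0\frac{(\log N^*)^2}{\sqrt N},$$
with $C_0$ a sufficiently large constant. Since $\tau\ge0$ and $c\le1$, we may assume $\tau\le1$, $N\ge1$ and $\eta\le1/2$.

Put $\rho'=\rho(1-\eta)$ and $\varepsilon=\rho\eta/(1-\rho)$. Using $1+\sqrt z\le2\sqrt N+z/\sqrt N$ in Lemma 7, we have on $\Omega$
$$\min\{U,\bar U\}\ge\rho'A-\varepsilon.\tag{13}$$

Continue the server's route after $\sigma$ by the cyclic route or by a depth-first tour. Then (9) holds with $D=2$. On $\Omega$, (10), (11) and (13) give
$$\begin{aligned}\int U\,dh&\ge\rho'cH-4A(H)-\varepsilon(\sigma+2),\\\int b\,dR&\ge\int\bar U\,d\ell\ge\rho'\int A\,d\ell-\varepsilon\sigma,\\\int b\,dt&\le\int A\,d\ell+2A(H).\end{aligned}$$
Substituting in (12),
$$\int V\,d\ell\ge c(\rho'H+\sigma)-(1-\rho')\int A\,d\ell-2\varepsilon(\sigma+1)-C\big(A(H)+V(H)+1+\sqrt\sigma\big).$$
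From (13) we also have
$$\int V\,d\ell\ge\rho'\int A\,d\ell-\varepsilon\sigma.$$
Add these inequalities with weights $\rho'$ and $1-\rho'$, and use $\rho'A(H)\le V(H)+\varepsilon$. On $\Omega$ this gives
$$\int V\,d\ell\ge\rho'c(\rho'H+\sigma)-C\big(\varepsilon(\sigma+1)+V(H)+\rho(1+\sqrt\sigma)\big).$$

Outside $\Omega$, the left-hand side is non-negative and the right-hand side is at most $2\rho H$. Take expectations and divide by $\rho H$:
$$\tau\ge c(1-\eta)(1-\rho\eta)-\frac2M-C\Big(\eta+\frac{\eta N}M+\frac{\mathbb E[V]}{\rho H}+\frac1H+\frac1{\sqrt H}\Big).$$
Here $1/H\le N/M\le1/N$. Moreover, by (1) and $\tau\le1$,
$$\frac{\mathbb E[V]}{\rho H}\le\frac{\beta/(1-\rho)+N}M\le\frac\beta N.$$
Hence $\tau\ge c-C\eta$. ∎

**Remark 2.** Some error term is necessary in (ii), since the greedy server beats cyclic polling in light traffic (Kroese and Schmidt, 1996). We do not claim that the order of our error term is sharp.

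## 7 Limiting behaviour

Keep the distribution of the batches fixed. Combining (2) with Theorem 2(ii) gives the following.

**Corollary 2.** *In any row of Corollary 1, let $\mathbb E[W^*]$ be the mean waiting time of the listed route, and let the infimum below run over static and dynamic policies. As $\rho\uparrow1$ with $\alpha$ fixed,*
$$\frac{\inf\mathbb E[W]}{\mathbb E[W^*]}=1-O\Big(\sqrt{1-\rho}\,\log^2\frac1{1-\rho}\Big).$$
*As $\alpha\to\infty$ with $\rho$ fixed, the ratio is $1-O(\alpha^{-1/2}\log^2\alpha)$.*

In Corollary 1, cyclic polling fails only for densities that vanish on part of the circle. The next result shows that concentrated demand is enough.

**Proposition 8.** *Let $G$ be the circle, and suppose that $\pi(J)-|J|>1/3$ for some arc $J$. Then there is a periodic route for which, under exhaustive service, $\lim_{\rho\uparrow1}\tau<1/2$.*

*Proof.* Let the route start at the beginning of $J$, make $k$ laps, cross $J$ once more, and then retrace this whole path. Each of the two *legs* has length $k+|J|$ and traverses mass $m=k+\pi(J)$.

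Consider the chain $s_{j+1}=v_{X_j}(s_j)$, where $s_0$ has law $\upsilon$ and the $X_j$ are independent copies of $X$. Iterating the equation for $q$ in Proposition 5 gives
$$\tau=(1-\rho)\sum_{j\ge0}\rho^j\,\mathbb E[s_{j+1}-s_j].$$
The steps are bounded. By Abel's theorem, it suffices to show that $s_j/j$ converges almost surely to a constant below $1/2$.

Measure positions within a leg by traversed mass. The chain enters a leg at some $z\in(0,1)$, and then has independent uniform $(0,1)$ increments until one of them would pass the end of the leg. Let $y$ be the mass between its last point and that end. By the renewal theorem, as $k\to\infty$ and uniformly in $z$, the expected number of points in the leg is $2(m-z)+\frac23+o(1)$, and the law of $y$ converges to the density $2(1-y)$ on $(0,1)$.

Given $y$, the entry point of the next leg is uniform on $(y,1)$. For large $k$, the entry points therefore form a Markov chain that satisfies Doeblin's condition, with stationary mean $\frac23+o(1)$. By the ergodic theorem, the long-run number of points per leg is $2m-\frac23+o(1)$. Hence
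$$\lim_{j\to\infty}\frac{s_j}j=\frac{k+|J|}{2\big(k+\pi(J)-\frac13\big)+o(1)},$$
which is below $1/2$ for large $k$. ∎

**Example 1 (warehouse layouts).** Take a walking time of $\alpha=600$ seconds and $\rho=1/2$. On the cyclic route, walking adds 600 seconds to the mean waiting time of an item, for every layout.

- If $\pi\le4/3$, no fixed route does better.
- If demand is uniform on half of the loop, the best fixed route adds 400 seconds.
- If a contiguous 20% of the loop receives 80% of the demand, Proposition 8 shows that the cyclic route is not optimal at high loads.
- The class-based layouts of Engels et al. (2025), with densities $2.5$, $1$ and $0.4$, have $\max_J(\pi(J)-|J|)=0.3$. They lie between our sufficient and necessary conditions and remain undecided.

## 8 Conclusion

For moderately non-uniform demand on a circle, the insensitivity of the mean waiting time to storage holds for the optimum itself. No fixed route improves on cyclic polling, and state information gives only a lower-order gain in heavy traffic or with long travel times. A peak density of $4/3$ is the exact limit of this guarantee. With a peak density $\kappa>4/3$, a suitable layout and fixed route reduce the travel term by a factor $3\kappa/4$, and no more. The same argument shows that scanning a line and touring a tree depth-first are optimal for uniform arrivals.

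Two questions remain open. We do not have an exact description of all densities for which cyclic polling is optimal. Our results also concern the workload and the waiting time of a customer. They do not identify the best route for the sojourn time or the time to delivery of a whole batch.

## A Proof of Lemma 7

The proof uses that the set visited during a time interval is connected. Rolla and Sidoravicius (2017) exploit the same property for the greedy server.

Measure time in units of $1/\lambda$ and work in units of $\mathbb E[Q]$. The horizon is then $M$, and the claim reads
$$\min\{U,\bar U\}\ge A-C(\log M)^2(1+\sqrt A).$$

**Step 1: rectangles.** A rectangle is a set $\mathcal R=J\times(u,u']$, where $J$ is an interval within an edge and $0\le u<u'\le M$. Its area is $a=\pi(J)(u'-u)$. Let $\xi(\mathcal R)$ be the work arriving in it.

The work $Q_J$ that one batch brings to $J$ satisfies $\mathbb E[Q_J]=\pi(J)$ and $\mathbb E[Q_J^2]\le\mathbb E[Q_JQ]=\beta\pi(J)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the Chernoff bound for a compound Poisson variable gives
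$$\mathbb P(\xi(\mathcal R)\le a-y)\le\exp\Big(-\frac{y^2}{2\beta a}\Big).$$

Cut each edge into at most $M+1$ cells of $\pi$-mass at most $1/M$, and cut time at the integers. There are at most $CM^4$ open rectangles with corners on this grid. By a union bound, on an event $\Omega$ of probability at least $1-1/M$, all of them satisfy
$$\xi(\mathcal R)\ge a-C\sqrt{a\log M}.\tag{14}$$

Shrinking an arbitrary rectangle to the grid loses area at most 4. If $a\ge1$, this loss is absorbed by enlarging $C$. If $a<1$, the right-hand side of (14) is non-positive. So on $\Omega$, (14) holds for every rectangle.

Summing over the edges gives $R(u')-R(u)\ge u'-u-C\sqrt{(u'-u)\log M}$. Multiplying by $\pi(J)$ shows that (14) also holds for the measure $\pi(x)\,dx\,dR(u)$.

**Step 2: the unvisited region.** Fix a motion of the server and a time $t\le M$. For an integer $1\le i\le t$, let $O_i$ be the set of points not visited during $[t-i,t]$, and put $O_i=\emptyset$ for $i>t$. These sets decrease. Each is the complement of a connected set, so it meets every edge in at most two intervals.

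Let $k(x)$ be the number of sets $O_i$ that contain $x$. The region counted by $U(t)$ and $\bar U(t)$ contains
$$\{(x,u):t-k(x)<u\le t\},$$
whose area lies between $A(t)-1$ and $A(t)$. The binary expansion of $k(x)$ partitions this set into the pieces
$$\big(O_{i2^j}\setminus O_{(i+1)2^j}\big)\times\big(t-i2^j,\ t-(i-1)2^j\big],\qquad i\text{ odd},\quad j\ge0,\quad i2^j\le t.$$
Each piece is a union of at most $C$ disjoint rectangles. Let $a_{ij}$ be its area.

On this piece $k(x)\ge i2^j$, and for fixed $j$ the spatial sets are disjoint. Hence $\sum_ii\,a_{ij}\le A(t)$. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{a_{ij}}\le\Big(A(t)\sum_{i\le M}\frac1i\Big)^{1/2}\le C\sqrt{A(t)\log M}.$$
There are at most $1+\log_2M$ values of $j$. Summing (14) over all the rectangles gives, on $\Omega$,
$$\min\{U(t),\bar U(t)\}\ge A(t)-1-C(\log M)^2\sqrt{A(t)}.\qquad∎$$
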